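\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp Worst-Case Work Bounds for the Cascadic Multigrid Method for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case work of the cascadic multigrid method of Han and Xie is determined for the first Dirichlet eigenpair of $-\nabla\cdot(\A\nabla u)$ on a square or cube, with linear elements on uniform meshes. The coefficient is uniformly elliptic and bounded in $C^{0,s}$, $0<s\le1$, the eigenfunction is bounded in $H^2$, and the coarse mesh size $H$ is small. For $C(h^s+h/H)\le\gamma\le1$, an algebraic energy error $\gamma h$ costs work of exact order
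\[
\gamma^{-1}h^{-d}+H(\gamma h)^{-(d+1)/(1+s)},
\]
not counting the coarse eigenvalue problems. Conjugate gradient smoothing attains this bound. No coarse-to-fine computation built from local symmetric stencils, arbitrary linear combinations and symmetry-preserving coarse corrections does better. Hence, for fixed $H$ and $\gamma$, linear work is possible if and only if $s\ge1/d$. For Lipschitz coefficients, an $L^2$ error of order $h^2$ costs work of exact order $Hh^{-d-1}$.
\end{abstract}

\section{Introduction}

The cascadic multigrid method \cite{BD,Shaidurov} passes once through a hierarchy of meshes and only smooths on each of them. With conjugate gradient smoothing it reaches the discretization accuracy in the energy norm with $\mathcal O(N)$ operations, where $N$ is the number of unknowns on the finest mesh. The theory covers reduced elliptic regularity with a correspondingly reduced target accuracy \cite{BD}, and graded meshes at re-entrant corners \cite{ST}. Later variants economize on the coarse levels \cite{SXH} or extrapolate between levels \cite{CHXL,PHH}. The closest negative result known to us is due to Bornemann and Krause \cite{BK}: for source problems and linear elements, the standard cascadic iteration cannot be optimal in the $L^2$ norm.

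Han and Xie \cite{HX} carried the method over to eigenvalue problems. Following the multilevel correction scheme \cite{LX}, they end each level with a Rayleigh--Ritz step in a coarse space $V_H$ augmented by the smoothed iterate. Their Theorem 3.3 and its corollary give an algebraic error $\gamma h$ with work $\mathcal O(N/\gamma)$ for conjugate gradients. They assume that the eigenfunction is approximated with order $h$, and also that the solution of every source problem is. The second assumption is a regularity condition on the coefficient. One may ask how much of it is needed, whether the factor $1/\gamma$ can be lowered, and how much the coarse space helps.

This paper answers these questions for the first eigenpair on $(-1,1)^d$, $d=2,3$, with linear elements, uniform meshes and small $H$. We keep the eigenfunction bounded in $H^2$, so that the discretization error stays $\mathcal O(h)$, and let the coefficient vary in a bounded set of $C^{0,s}$. For $C(h^s+h/H)\le\gamma\le1$ we prove that the least worst-case work for the algebraic error $\gamma h$ is
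\begin{equation}\label{main}
W\approx\gamma^{-1}h^{-d}+H(\gamma h)^{-(d+1)/(1+s)}.
\end{equation}
The cost of the coarse eigenvalue problems is not included. The upper bound is attained by the algorithm of \cite{HX} with a modified schedule. The lower bound holds for the class of one-way computations defined in Section 4. This class allows any schedule, Krylov smoothers with arbitrary scalars, multicolour Gauss--Seidel and extrapolation. Its stencils must be local and invariant under mesh translations and the reflection $x\mapsto-x$, and its coarse corrections must not break this reflection symmetry. Lexicographic Gauss--Seidel is not covered. The consequences are as follows.
\begin{itemize}
\item For Lipschitz coefficients, which satisfy the assumptions of \cite{HX}, the bound $N/\gamma$ cannot be improved.
\item For fixed $H$ and $\gamma$, linear work persists down to $s=1/d$. Below this threshold the work has order $N^{(d+1)/(d(1+s))}$, although full multigrid remains linear.
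\item For $s<1/d$, linear work is restored exactly when $H\lesssim h^{(1-ds)/(1+s)}$.
\end{itemize}
We also prove that, for Lipschitz coefficients, an $L^2$ error of order $h^2$ costs $HN^{1+1/d}$. This gives the exact price of the obstruction in \cite{BK} for the eigenvalue problem, and shows that extrapolation and the coarse space do not remove it.

The lower bound uses a coefficient that the coarse meshes cannot distinguish from the identity. It shifts the eigenfunction at a distance, and the fine meshes must carry the shift there one stencil at a time. The finite propagation speed of Krylov methods is a classical source of lower bounds \cite{NY}; see also \cite{Ruede}. Coefficients whose oscillation escapes a finite element space appear in \cite{BO2}. Our construction adds two things: an oscillation that keeps the eigenfunction bounded in $H^2$, and a test function that annihilates every iterate, whatever scalars the method chooses. The coefficient depends on the mesh sizes and the target accuracy, but not on the method.

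Section 2 collects the finite element estimates. Section 3 analyzes the cascadic scheme for H\"older coefficients, and Section 4 proves the lower bound. The two are matched in Section 5, and the paper ends with some concluding remarks.

\section{Finite element approximation of the first eigenpair}

Let $\Omega=(-1,1)^d$, $d\in\{2,3\}$, and $V=H_0^1(\Omega)$. Put
\[
a(v,w)=\int_\Omega\A\nabla v\cdot\nabla w,\qquad b(v,w)=\int_\Omega vw,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. We write $\|\cdot\|_m$ for the $H^m$ norm and $(\cdot,\cdot)$ for the $L^2$ product of vector fields. Let $(\lambda,u)$ be the first eigenpair of
\[
a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad u>0,\quad\|u\|_b=1.
\]
For $0<s\le1$, the class $\Cs$ consists of the symmetric matrix fields $\A$ such that $u\in H^2(\Omega)$ and
\begin{equation}\label{class}
\tfrac12I\le\A\le2I,\qquad|\A(x)-\A(y)|\le|x-y|^s,\qquad\|D^2u\|_b\le8.
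\end{equation}
For $\A=I$ the first eigenpair is
\[
\Lambda=\frac{d\pi^2}4,\qquad\varphi(x)=\prod_{i=1}^d\cos\frac{\pi x_i}2,
\]
and $\|D^2\varphi\|_b=\Lambda<8$.

Let $H$ be a negative power of two and $h_j=2^{-j}H$. The hyperplanes $x_i\in h_j\Z$ and $x_i-x_l\in h_j\Z$ cut $\Omega$ into the Kuhn triangulation $\mathcal T_j$. The linear finite element spaces $V_H=V_0\subset V_1\subset\cdots\subset V$ have dimensions $N_j$ with $h_j^{-d}\le N_j\le2^dh_j^{-d}$. All matrices are integrated exactly. We denote by $P_X$ the $a$-orthogonal projection onto a closed subspace $X$, and write $P_j=P_{V_j}$. The operator $T$ is defined by $a(Tf,v)=b(f,v)$ for all $v\in V$.

Throughout, $\A\in\Cs$ and $H\le H_0$, where $H_0$ is sufficiently small. The number $H_0$ and the positive constants $c,C$ depend only on $d$, $s$ and the stencil radius $R$ of Section 4. So do the constants implied by $\approx$ and $\lesssim$.

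We use two facts about bounded convex domains \cite[Chapter 3]{Grisvard}. The Dirichlet problem with a uniformly elliptic Lipschitz coefficient and an $L^2$ source has its solution in $H^2$. Moreover,
\begin{equation}\label{MT}
\|D^2v\|_b\le\|\Delta v\|_b\qquad\forall v\in H^2\cap H_0^1.
\end{equation}

\begin{lemma}\label{approx}
For $f\in L^2(\Omega)$ and $j\ge0$,
\[
\|(I-P_j)Tf\|_a\le C\big(h_j\|f\|_b+h_j^s\|Tf\|_a\big).
\]
\end{lemma}
\begin{proof}
Let $h=h_j$ and $z=Tf$. Extend $\A$ by composing it with the projection onto $\overline\Omega$, and mollify at scale $h$. The result $\A_h$ satisfies the first two conditions in (\ref{class}), as well as $|\A-\A_h|\le h^s$ and $|\nabla\A_h|\le Ch^{s-1}$. The solution $z_h\in H^2$ of the source problem with coefficient $\A_h$ satisfies $\|z-z_h\|_1\le Ch^s\|z\|_a$.

After a linear change of variables, (\ref{MT}) applies to operators with constant coefficients. Freezing $\A_h$ on a partition of unity that depends only on $d$ and $s$ therefore gives
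\[
\|z_h\|_2\le C\big(\|\A_h:D^2z_h\|_b+\|z_h\|_1\big)\le C\big(\|f\|_b+h^{s-1}\|z\|_a\big).
\]
It remains to approximate $z$ by the nodal interpolant of $z_h$.
\end{proof}

By duality, for every closed subspace $X\supset V_j$,
\begin{equation}\label{dual}
\|(I-P_X)v\|_b\le Ch_j^s\|(I-P_X)v\|_a.
\end{equation}

For a closed subspace $X\supset V_H$, let $(\lambda_X,u_X)$ be the first Ritz pair, with $\|u_X\|_b=1$ and $b(u_X,u)\ge0$. For $w\in X$ we have the identity
\begin{equation}\label{RQ}
\|w\|_a^2-\lambda_X\|w\|_b^2=\|w-u_X\|_a^2-\lambda_X\|w-u_X\|_b^2.
\end{equation}
Applied in $V$ to $w=P_0u$, it gives $\lambda\le\lambda_X\le\lambda+CH^2$.

The first two conditions in (\ref{class}) define a compact set of continuous coefficients. On this set the eigenvalues are continuous and the first one is simple. Hence the second eigenvalue $\lambda'$ satisfies $\lambda_X\le(1-c)\lambda'$, while all other Ritz values in $X$ are at least $\lambda'$. Splitting $w$ into a multiple of $u_X$ and its orthogonal complement gives
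\begin{equation}\label{gap}
c\|w-u_X\|_a^2\le\|w\|_a^2-\lambda_X\le\|w-u_X\|_a^2
\end{equation}
for $w\in X$ with $\|w\|_b=1$ and $b(w,u_X)\ge0$. In particular $\|u_X-u\|_a\le CH$, and any two such Ritz vectors satisfy $b(u_X,u_Y)\ge1/2$.

The next estimate is of a standard type \cite{BO1}. We prove it because its uniformity matters here.

\begin{lemma}\label{ritz}
If $V_j\subset X\subset Y\subset V$ are closed subspaces, then
\[
\|u_X-P_Xu_Y\|_a+\|u_X-u_Y\|_b+|\lambda_X-\lambda_Y|\le Ch_j^s\|(I-P_X)u_Y\|_a.
\]
\end{lemma}
\begin{proof}
Write $r=(I-P_X)u_Y$ and $P_Xu_Y=\alpha u_X+y$ with $b(y,u_X)=0$. Testing the equation of $u_Y$ with $y$ and with $u_X$ gives
\[
\|y\|_a^2-\lambda_Y\|y\|_b^2=\lambda_Yb(r,y),\qquad\alpha(\lambda_X-\lambda_Y)=\lambda_Yb(r,u_X).
\]
The first identity and the spectral gap imply $\|y\|_a\le C\|r\|_b$, so $\|u_Y-\alpha u_X\|_b\le C\|r\|_b$. By (\ref{dual}), $\alpha=b(u_Y,u_X)-b(r,u_X)\ge1/4$. Therefore $|1-\alpha|+|\lambda_X-\lambda_Y|\le C\|r\|_b$, and (\ref{dual}) finishes the proof.
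\end{proof}

Let $(\bar\lambda_j,\bar u_j)$ be the first Ritz pair in $V_j$, and put $\xi_j=(I-P_{j-1})\bar u_j$. Lemma \ref{ritz} and the $H^2$ bound on $u$ give
\begin{gather}
\|u-\bar u_j\|_a+\|\xi_j\|_a\le Ch_j,\qquad\|\bar u_j-P_ju\|_a+\|u-\bar u_j\|_b\le Ch_j^{1+s},\label{fe1}\\
\|\xi_j\|_b+\|\bar u_j-\bar u_{j-1}-\xi_j\|_a+\|\bar u_j-\bar u_{j-1}\|_b+|\bar\lambda_j-\bar\lambda_{j-1}|\le Ch_j^{1+s}.\label{fe2}
\end{gather}

\section{Cascadic scheme for H\"older coefficients}

We consider Algorithm 3.2 of \cite{HX} with conjugate gradient smoothing, started on the coarse space.

\begin{algorithm}\label{alg}
Put $X_0=V_H$ and $(\mu_0,w_0)=(\bar\lambda_0,\bar u_0)$. For $j=1,\dots,n$:
\begin{enumerate}
\item Let $\widehat w_j\in V_j$ be defined by
\[
a(\widehat w_j,v)=\mu_{j-1}b(w_{j-1},v)\qquad\forall v\in V_j.
\]
Apply $m_j\ge1$ conjugate gradient steps to the nodal system, starting from $w_{j-1}$, and call the result $\widetilde w_j$.
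\item Put $X_j=V_H+{\rm span}\{\widetilde w_j\}$ and $(\mu_j,w_j)=(\lambda_{X_j},u_{X_j})$.
\end{enumerate}
\end{algorithm}

Apart from assembly and $n+1$ eigenvalue problems of dimension at most $N_0+1$, this takes $\mathcal O(\sum_jm_jN_j)$ operations.

Give $V_j$ the nodal product $\langle v,w\rangle=h_j^d\sum_xv(x)w(x)$, whose norm is equivalent to $\|\cdot\|_b$. The scaled stiffness matrix $\mathsf K$ is defined by $\langle\mathsf Kv,w\rangle=a(v,w)$ and has its spectrum in $(0,C_0h_j^{-2}]$. As in \cite{Shaidurov,BD}, define a polynomial $p$ of degree $m_j$ by
\[
p(C_0h_j^{-2}\sin^2\theta)=\frac{\sin(2m_j+1)\theta}{(2m_j+1)\sin\theta},
\]
and put $S_j=p(\mathsf K)$. Then $p(0)=1$, and on the spectrum $|p(t)|\le1$ and $\sqrt t\,|p(t)|\le C/(m_jh_j)$. The minimizing property of conjugate gradients gives
\begin{equation}\label{cg}
\|\widehat w_j-\widetilde w_j\|_a\le\|S_j(\widehat w_j-w_{j-1})\|_a.
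\end{equation}

\begin{lemma}\label{smooth}
If $0\le i\le j$, $v\in V_j$ and $P_iv=0$, then
\[
\|S_jv\|_a\le C\Big(\frac{h_i}{m_jh_j}+h_i^s\Big)\|v\|_a.
\]
\end{lemma}
\begin{proof}
Let $y=S_j^2v$, and choose $f\in V_j$ with $b(f,\cdot)=a(y,\cdot)$ on $V_j$. Then $y=P_jTf$ and
\[
\|f\|_b\le C\langle\mathsf Ky,\mathsf Ky\rangle^{1/2}\le\frac C{m_jh_j}\|S_jv\|_a.
\]
By Lemma \ref{approx}, $\|Tf\|_a\le\|y\|_a+Ch_j\|f\|_b+Ch_j^s\|Tf\|_a$. The last term can be absorbed, so $\|Tf\|_a\le C\|S_jv\|_a$. Finally,
\[
\|S_jv\|_a^2=a(v,y)=a(v,Tf)=a(v,(I-P_i)Tf),
\]
and we apply Lemma \ref{approx} on level $i$.
\end{proof}

\begin{theorem}\label{rec}
Let $e_j=(\mu_j-\bar\lambda_j)^{1/2}$ and $\sigma_j=h_j/m_j+h_j^{1+s}$. Then $e_0=0$,
\begin{equation}\label{errs}
\|\bar u_j-w_j\|_a\le Ce_j,\qquad\|\bar u_j-w_j\|_b\le CH^se_j,
\end{equation}
and
\begin{equation}\label{recur}
e_j\le\min\Big\{1,\,C\Big(\frac{2^j}{m_j}+H^s\Big)\Big\}\,e_{j-1}+C\sigma_j.
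\end{equation}
\end{theorem}
\begin{proof}
The bounds (\ref{errs}) follow from (\ref{gap}) and Lemma \ref{ritz}. Also $e_j\le CH$.

Write $e=e_{j-1}$, $\sigma=\sigma_j$ and $f=\mu_{j-1}w_{j-1}-\bar\lambda_j\bar u_j$. Since $a(\widehat w_j-\bar u_j,v)=b(f,v)$ on $V_j$, the bounds (\ref{fe2}) and (\ref{errs}) give
\begin{equation}\label{fbound}
\|f\|_b+\|\widehat w_j-\bar u_j\|_a\le C(h_j^{1+s}+H^se).
\end{equation}
Split the initial error as $\widehat w_j-w_{j-1}=\xi_j+y$, where
\[
y=(\widehat w_j-\bar u_j)+(\bar u_j-\bar u_{j-1}-\xi_j)+(\bar u_{j-1}-w_{j-1}).
\]
The function $y'=(I-P_{X_{j-1}})\bar u_{j-1}$ satisfies $P_0y'=0$ and $\|y'\|_a\le Ce$. By (\ref{fbound}), (\ref{fe2}) and Lemma \ref{ritz},
\[
\|y-y'\|_a\le C(h_j^{1+s}+H^se).
\]
Lemma \ref{smooth} with $i=j-1$ gives $\|S_j\xi_j\|_a\le C\sigma$. We apply the same lemma to $y'$ with $i=0$, and use (\ref{cg}) and $\|S_j\|_a\le1$, to obtain
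\begin{equation}\label{wt}
\|\bar u_j-\widetilde w_j\|_a\le C\big(\min\{1,2^j/m_j\}+H^s\big)e+C\sigma\le CH.
\end{equation}
Hence $\|\widetilde w_j\|_b\ge1/2$. Since $\mu_j$ is at most the Rayleigh quotient of $\widetilde w_j$, the identity (\ref{RQ}) gives $e_j\le2\|\bar u_j-\widetilde w_j\|_a$. This proves (\ref{recur}) with the second entry of the minimum.

For the first entry, let
\[
\Theta=\|\widehat w_j-w_{j-1}\|_a^2-\|\widehat w_j-\widetilde w_j\|_a^2\ge0.
\]
Expanding the squares and using the equation of $\widehat w_j$, we find
\[
\|\widetilde w_j\|_a^2-\mu_{j-1}\|\widetilde w_j\|_b^2=-\Theta-\mu_{j-1}\|\widetilde w_j-w_{j-1}\|_b^2.
\]
Thus $\mu_j\le\mu_{j-1}-\Theta/\|\widetilde w_j\|_b^2$. Because $\xi_j$ is $a$-orthogonal to $V_{j-1}$,
\[
|a(\xi_j,y)|=|a(\xi_j,\widehat w_j-\bar u_j)|=|b(\xi_j,f)|\le C\sigma(\sigma+e).
\]
Together with $\|y\|_a\le C(\sigma+e)$ and (\ref{cg}), this gives
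\[
\Theta\ge\|\xi_j+y\|_a^2-\big(\|S_j\xi_j\|_a+\|y\|_a\big)^2\ge\|\xi_j\|_a^2-C\sigma(\sigma+e).
\]
By (\ref{wt}), $\|\widetilde w_j\|_b^{-2}\ge1-C(\sigma+e)>0$. Also $\|\xi_j\|_a^2\le Ch_j^2\le C\sigma$. Therefore
\[
\mu_j\le\mu_{j-1}-\|\xi_j\|_a^2+C\sigma(\sigma+e).
\]
On the other hand, (\ref{RQ}) for the function $\bar u_j-\xi_j\in V_{j-1}$ gives
\[
\bar\lambda_{j-1}-\bar\lambda_j\le\frac{\|\xi_j\|_a^2}{\|\bar u_j-\xi_j\|_b^2}\le\|\xi_j\|_a^2+Ch_j^{3+s}\le\|\xi_j\|_a^2+C\sigma^2.
\]
Adding the last two inequalities yields $e_j^2\le e^2+C\sigma(\sigma+e)$, so $e_j\le e+C\sigma$.
\end{proof}

The factor in (\ref{recur}) never exceeds one. The amplification $1+C\eta_a(H)$ per level in \cite[Theorem 3.2]{HX} would spoil the exponent in (\ref{main}).

We now choose the schedule. On the coarse levels we add about $H/h_j$ steps, which is enough to contract the whole error by a fixed factor. Treating the coarse and fine levels differently follows the idea of \cite{SXH}.

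\begin{theorem}\label{upper}
There is an integer $M$, depending only on $d$ and $s$, with the following properties.
\begin{enumerate}
\item Let $0\le k\le n$ and $\bar m\ge1$. Take $m_j=\lceil\bar m\,2^{3(n-j)/2}\rceil$, increased by $M2^j$ when $j\le k$. Then
\[
\|\bar u_n-w_n\|_a\le C\Big(\frac{h_n}{\bar m}+h_k^{1+s}\Big),\qquad
\sum_jm_jN_j\le C\big(\bar mh_n^{-d}+Hh_k^{-d-1}\big).
\]
\item Let $s=1$ and $m_j=M2^j$ for all $j$. Then
\[
\|u-w_n\|_b\le Ch_n^2,\qquad\sum_jm_jN_j\le CHh_n^{-d-1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $M$ and $H_0$ so that the factor in (\ref{recur}) is at most $1/8$ whenever $m_j\ge M2^j$. In the first case,
\[
e_n\le C\Big(\sum_{j=1}^n\frac{h_j}{m_j}+\sum_{j\le k}8^{j-k}h_j^{1+s}+\sum_{j>k}h_j^{1+s}\Big)\le C\Big(\frac{h_n}{\bar m}+h_k^{1+s}\Big).
\]
In the second case $\sigma_j\le2h_j^2/H$, so $e_n\le Ch_n^2/H$. The error bounds now follow from (\ref{errs}) and (\ref{fe1}). The work bounds are geometric sums, since $3/2<d$ and $2^j=H/h_j$.
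\end{proof}

\section{Lower bound for one-way computations}

\subsection{The class of computations}

Let $Q(x,r)$ be the closed cube with centre $x$ and half-side $r$. Let $\bar\A_j$ be the elementwise average of $\A$ on $\mathcal T_j$, which determines the stiffness matrix. We extend $\bar\A_j$ and the functions in $V_j$ by zero outside $\Omega$. A function is even if $v(-x)=v(x)$, and odd if $v(-x)=-v(x)$. Fix a power of two $R\ge2$, and let $\Gamma_j$ be the group of maps $x\mapsto\pm x+t$ with $t\in Rh_j\Z^d$.

\begin{definition}\label{sweep}
A linear map $L:V_j\to V_j$ is a sweep of level $j$ if the following holds for all $x\in\R^d$, $\Phi\in\Gamma_j$ and $v,v'\in V_j$. If $\bar\A_j=\bar\A_j\circ\Phi$ and $v'=v\circ\Phi$ almost everywhere on $Q(x,Rh_j)$, then $(Lv')(x)=(Lv)(\Phi x)$.
\end{definition}

In words, a sweep is a local stencil that returns the same value wherever it sees the same data. Multiplication of the nodal vector by the stiffness or mass matrix is a sweep. It remains one when followed by diagonal scaling, or by restriction to one colour of the parity colouring of the nodes. For $R\ge8$, the extrapolation and interpolation formulas of \cite{PHH} are sums of sweeps applied to earlier iterates.

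\begin{definition}\label{oneway}
A one-way computation is a finite sequence of functions $v_1,v_2,\dots$ with levels $0\le j_1\le j_2\le\cdots$. Each $v_i$ is obtained in one of two ways:
\begin{enumerate}
\item $v_i=Lv$, where $L$ is a sweep of level $j_i$ and $v\in{\rm span}\{v_1,\dots,v_{i-1}\}$;
\item $v_i$ is any element of $V_H$, required to be even if $\bar\A_{j_i}$ is even.
\end{enumerate}
Any element of the span of all the $v_i$ may be the output. If $q_j$ sweeps have level $j$, the work is $W=\sum_jq_jN_j$.
\end{definition}

Linear combinations and coarse steps are free of charge. Their scalars are unrestricted and may even be chosen with knowledge of $u$. The evenness requirement says that a coarse step does not break a symmetry shared by all the matrices seen so far.

Algorithm \ref{alg} is a one-way computation with $q_j\le m_j+2$. Only the evenness needs checking. Suppose that $\bar\A_j$ is even. Then so are the coarser averages, and by induction $\widetilde w_j$ is even. The space $X_j$ and both forms on it are invariant under the reflection, and $\mu_j$ is simple. So $w_j$ is even or odd. It cannot be odd, because $\|w_j-u\|_b\le CH$ and $u>0$. Hence $w_j$ is a multiple of $\widetilde w_j$ plus an even element of $V_H$. The same argument applies to $w_0$.

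\subsection{A test function orthogonal to all iterates}

Let $\rho=1/64$, and let $y_0=(\frac34,\frac12)$ for $d=2$ and $y_0=(\frac34,\frac12,\frac14)$ for $d=3$. Put
\[
G=\bigcup_{i\in\Z^d}\pm Q(i+y_0,4\rho).
\]
These cubes are disjoint, and each lies inside one simplex of the Kuhn triangulation of mesh size $1$.

Let $\psi_0$ be smooth and radial about $y_0$, with integral $1$ and support in the ball of radius $\rho/2$ about $y_0$. With $\mathbf e_1,\mathbf e_2$ denoting coordinate vectors, define
\[
\psi=\psi_0(\cdot+\rho\mathbf e_1)-2\psi_0+\psi_0(\cdot-\rho\mathbf e_1),\qquad
g_*(y)=\sum_{i\in\Z^d}\big[\psi(y-i)-\psi(-y-i)\big].
\]
Let $\zeta$ be the periodic solution of $-\Delta\zeta=g_*$ with mean zero. It is smooth and odd. There is a point $y_*\notin G$ with
\begin{equation}\label{ystar}
\partial_1\zeta(y_*)\ne0,\qquad\partial_1\partial_2\zeta(y_*)\ne0.
\end{equation}
To see this, replace each copy of $\psi_0$ by a point mass at its centre. By the mean value property, this changes the potential only inside $G$. The new potential is analytic on the connected complement of its poles, and both derivatives in (\ref{ystar}) are unbounded near a pole. Their product therefore cannot vanish on the open set $\R^d\setminus G$.

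Put $x_*=\mathbf e_2/2$. Fix an even smooth function $\omega$ that is supported in $Q(0,3/4)$ and equals $1$ near $x_*$. For a power of two $\ell\le H$, define the odd functions
\[
g(x)=\sum_{i\in\Z^d}\omega(\ell i)\big[\psi(x/\ell-i)-\psi(-x/\ell-i)\big],\qquad
z(x)=\ell^2\omega(x)\zeta(x/\ell).
\]
Then $|g|\le C$, $|z|\le C\ell^2$ and $|\nabla z|\le C\ell$. The remainder $g'=-\Delta z-g$ is
\[
g'=\big[\omega\,g_*(\cdot/\ell)-g\big]-2\ell^2\nabla\cdot\big(\zeta(\cdot/\ell)\nabla\omega\big)+\ell^2\zeta(\cdot/\ell)\Delta\omega.
\]
On each cube of $\ell G$ the bracket is $\mathcal O(\ell)$. Its mean there is $\mathcal O(\ell^2)$, because $\psi$ annihilates affine functions. Poincar\'e's inequality on these cubes gives, for $v\in V$,
\begin{equation}\label{gbounds}
|b(v,g')|\le C\min\{\ell\|v\|_b,\ \ell^2\|v\|_1\},\qquad|b(v,g)|\le C\ell\|v\|_1.
\end{equation}

\begin{lemma}\label{blind}
Let $k\ge0$ and $Rh_k\le\rho\ell$. Suppose that $\bar\A_k=I$ in $\Omega$ and $\A=I$ on $\Omega\cap\ell G$. If a one-way computation satisfies
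\[
R\sum_{j>k}q_jh_j\le\rho\ell,
\]
then every output $w$ satisfies $b(w,g)=0$.
\end{lemma}
\begin{proof}
For $j\le k$ we have $\bar\A_j=I$ in $\Omega$. Definition \ref{sweep} with $\Phi x=-x$ shows that the sweeps of these levels preserve evenness. Hence all $v_i$ of level at most $k$ are even.

Let $\Phi_1,\dots,\Phi_6$ be the maps $x\mapsto\pm(x+\nu\rho\ell\mathbf e_1)$, $\nu=-1,0,1$. Give them the weights $\alpha_1,\dots,\alpha_6$ equal to $\pm1$ for $\nu\ne0$ and $\mp2$ for $\nu=0$, and put
\[
\mathcal Dv=\sum_{l=1}^6\alpha_l\,v\circ\Phi_l.
\]
Thus $\mathcal Dv$ is a second difference of $v(x)-v(-x)$. Fix $i$ with $\omega(\ell i)\ne0$, and write $Q_r=Q(\ell(i+y_0),r)$. For $r\le3\rho\ell$, the cubes $\Phi_lQ_r$ lie in $\ell G$ and away from $\partial\Omega$. Even functions satisfy $\mathcal Dv=0$ everywhere. Functions in $V_H$ are affine on each cube of $\ell G$, so they satisfy $\mathcal Dv=0$ on $Q_{3\rho\ell}$.

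Now let $L$ be a sweep of level $j>k$. Suppose that $v\in V_j$ satisfies $\mathcal Dv=0$ on $Q_r$, where $Rh_j\le r\le3\rho\ell$. Since $\rho\ell$ is a multiple of $Rh_j$, each $\Phi_l$ belongs to $\Gamma_j$. The set $\ell G$ is a union of grid cubes of level $j$, so $\bar\A_j=I$ on $\Omega\cap\ell G$. Choose $v^{(l)}\in V_j$ equal to $v\circ\Phi_l$ on $Q_r$. For $x\in Q_{r-Rh_j}$, Definition \ref{sweep} gives
\[
\mathcal D(Lv)(x)=\sum_l\alpha_l(Lv^{(l)})(x)=\Big(L\sum_l\alpha_lv^{(l)}\Big)(x)=0.
\]
The last equality holds because the argument of $L$ vanishes on $Q(x,Rh_j)$.

Each sweep of level $j>k$ thus reduces the radius by $Rh_j$, while linear combinations and coarse steps do not reduce it. By the hypothesis, $\mathcal Dw=0$ on $Q_{2\rho\ell}$ for every such $i$. Therefore
\[
b(w,g)=\sum_i\omega(\ell i)\int\psi_0(x/\ell-i)\,\mathcal Dw(x)\,dx=0.\qedhere
\]
\end{proof}

\subsection{A coefficient invisible on the coarse levels}

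\begin{lemma}\label{coef}
There is $c_0>0$ with the following property. If $\ell\le H$ is a power of two and $h_k\le c_0\ell$, then there is a smooth $\A\in\Cs$ with $\bar\A_k=I$ in $\Omega$, $\A=I$ on $\Omega\cap\ell G$, and
\[
|b(u,g)|\ge c\,(h_k^2+\ell h_k^{1+s}).
\]
\end{lemma}
\begin{proof}
Write $h=h_k$. We give two constructions, one for each term, and use the one that belongs to the larger term.

\emph{Step 1: the coefficients.} Let $\chi_1,\chi_2,\chi_3$ be smooth, nonnegative and not identically zero, with the following supports.
\begin{itemize}
\item $\chi_1$ is supported in a small ball about $x_*$ on which $\omega=1$.
\item $\chi_2$ is $\Z^d$-periodic and supported in small balls about $y_*+\Z^d$, disjoint from $G$.
\item $\chi_3$ is $\Z^d$-periodic and vanishes near all faces of the Kuhn triangulation of mesh size $1$.
\end{itemize}
The radii are fixed in Step 3. After them we fix a small $\kappa>0$, and then $c_0$ and $H_0$. Let $\tau=(-\partial_2\varphi,\partial_1\varphi)$, with a zero third component if $d=3$. Put
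\[
\beta(x)=\delta\,\chi_1(x)\chi_2(x/\ell)\chi_3(x/h),\qquad E=\partial_1(\beta F),\qquad\A=I+E,
\]
where the two cases are
\[
\text{(I)}\quad F=I,\quad\delta=\kappa h^2;\qquad\qquad
\text{(II)}\quad F=\tau\tau^T,\quad\delta=\kappa h^{1+s}.
\]
Since $\beta$ vanishes near the boundary of every element of $\mathcal T_k$, the field $E$ has mean zero on each element. Also $E=0$ on $\ell G$. Moreover,
\[
|E|\le C\delta/h\le C\kappa h^s,\qquad|\nabla E|\le C\delta/h^2\le C\kappa h^{s-1}.
\]
For small $\kappa$, the first two conditions in (\ref{class}) follow, and $|E|\le1/6$. When $\ell$ and $h/\ell$ are small, $\int_\Omega\beta\ge c\delta$.

In case (II) we have $F\nabla\varphi=0$, which gives the cancellation
\begin{equation}\label{cancel}
E\nabla\varphi=-\beta F\,\partial_1\nabla\varphi.
\end{equation}
Put $t=\kappa h$ in case (I) and $t=\delta$ in case (II). In both cases,
\begin{equation}\label{tb}
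|E\nabla\varphi|\le Ct,\quad|\nabla\cdot(E\nabla\varphi)|\le C\kappa,\quad
t|E|\le C\kappa h^{s}\delta+C\kappa\delta\,\mathbf 1_{\rm(I)},\quad t|\nabla E|\le C\kappa,
\end{equation}
where $\mathbf 1_{\rm(I)}$ is one in case (I) and zero in case (II).

\emph{Step 2: the eigenfunction.} Write $u=\alpha(\varphi+v)$ with $b(v,\varphi)=0$ and $0<\alpha\le1$. For every $y\in V$ with $b(y,\varphi)=0$,
\begin{equation}\label{veq}
(\nabla v,\nabla y)-\lambda b(v,y)=-(E\nabla\varphi,\nabla y)-(E\nabla v,\nabla y).
\end{equation}
We have $|\lambda-\Lambda|\le\Lambda\|E\|_\infty$, so $\lambda\le\frac76\Lambda$. The second eigenvalue of the Laplacian is $(d+3)\pi^2/4\ge2\Lambda$. Taking $y=v$ in (\ref{veq}) therefore gives
\[
\|v\|_1\le Ct.
\]
Next take $y=(-\Delta)^{-1}v$, for which $\|y\|_2\le C\|v\|_b$. The left side of (\ref{veq}) is at least $\frac5{12}\|v\|_b^2$. Integration by parts gives
\begin{equation}\label{ibp}
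-(E\nabla\varphi,\nabla y)=\int_\Omega\beta\big(F\partial_1\nabla\varphi\cdot\nabla y+F\nabla\varphi\cdot\partial_1\nabla y\big),
\end{equation}
which is at most $C\delta\|y\|_2$. With (\ref{tb}) we obtain
\[
\|v\|_b\le C\delta,
\]
and in particular $\alpha\ge1/2$. Since $\A$ is smooth, $v\in H^2$ and
\[
-\Delta v-E:D^2v=\nabla\cdot(E\nabla\varphi)+(\nabla\cdot E)\cdot\nabla v+(\lambda-\Lambda)\varphi+\lambda v.
\]
By (\ref{tb}), the right side is $\mathcal O(\kappa)$ in $L^2$. Using (\ref{MT}) and absorbing $E:D^2v$, we get $\|D^2v\|_b\le C\kappa$. Hence $\|D^2u\|_b\le\Lambda+C\kappa\le8$, and $\A\in\Cs$.

\emph{Step 3: the value of the test.} The functions $g$ and $z$ are odd, and $\varphi$ is even. Thus $b(u,g)=\alpha b(v,g)$, and we may take $y=z$ in (\ref{veq}). This gives
\[
b(v,g)=-(E\nabla\varphi,\nabla z)+\mathcal R,\qquad
\mathcal R=\lambda b(v,z)-(E\nabla v,\nabla z)-b(v,g').
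\]
On the support of $\beta$ we have $z=\ell^2\zeta(\cdot/\ell)$. At $x_*$, the derivatives $\partial_2\varphi$ and $\partial_1^2\varphi$ are nonzero, and $\nabla\varphi$ is parallel to $\mathbf e_2$.

In case (I), the bounds (\ref{gbounds}), (\ref{tb}) and $\|v\|_b\le C\delta$ give $|\mathcal R|\le C\ell\delta$. By (\ref{ibp}),
\[
-(E\nabla\varphi,\nabla z)=\int_\Omega\beta(x)J_1(x,x/\ell)\,dx+\mathcal O(\ell\delta),
\]
where $J_1(x,y)=\nabla\varphi(x)\cdot\partial_1\nabla\zeta(y)$.

In case (II), the bounds (\ref{gbounds}), (\ref{tb}) and $\|v\|_1\le C\delta$ give $|\mathcal R|\le C(h^s+\ell)\ell\delta$. By (\ref{cancel}),
\[
-(E\nabla\varphi,\nabla z)=\ell\int_\Omega\beta(x)J_2(x,x/\ell)\,dx,
\]
where $J_2(x,y)=(\tau\cdot\partial_1\nabla\varphi)(x)\;\tau(x)\cdot\nabla\zeta(y)$.

By (\ref{ystar}), both of the values
\begin{align*}
J_1(x_*,y_*)&=\partial_2\varphi(x_*)\,\partial_1\partial_2\zeta(y_*),\\
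J_2(x_*,y_*)&=(\partial_2\varphi(x_*))^2\,\partial_1^2\varphi(x_*)\,\partial_1\zeta(y_*)
\end{align*}
are nonzero. Choose the supports of $\chi_1$ and $\chi_2$ so small that $J_1$ and $J_2$ keep their signs and stay away from zero on them. For small $H_0$ the remainders are absorbed. We obtain $|b(v,g)|\ge c\delta$ in case (I) and $|b(v,g)|\ge c\ell\delta$ in case (II).
\end{proof}

We may assume that $c_0$ is a power of two and that $c_0\le\rho/R$.

\begin{theorem}\label{lower}
There are $c_1>0$ and an integer $k_0\ge1$ with the following property. Let $\ell\le H$ be a power of two and $h_k\le c_0\ell$. Then there is a smooth $\A\in\Cs$ such that every output $w$ of every one-way computation with
\[
W\le c_1\ell h_k^{-d-1}
\]
satisfies
\[
\|u-w\|_b\ge c_1\big(h_k^2+\ell h_k^{1+s}\big),\qquad
\|u-w\|_a\ge c_1\Big(\frac{h_k^2}\ell+h_k^{1+s}\Big).
\]
The same bounds hold with $u$ replaced by $\bar u_n$ for any $n\ge k+k_0$.
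\end{theorem}
\begin{proof}
Take $\A$ from Lemma \ref{coef}. Since
\[
W\ge\sum_{j>k}q_jh_j^{-d}\ge h_k^{-d-1}\sum_{j>k}q_jh_j,
\]
Lemma \ref{blind} applies when $c_1\le\rho/R$. Hence $b(u-w,g)=b(u,g)$. The two bounds follow from Lemma \ref{coef}, $\|g\|_b\le C$ and (\ref{gbounds}).

By (\ref{gbounds}), $\|Tg\|_a\le C\ell$. Lemma \ref{approx} and (\ref{fe1}) then give
\begin{align*}
|b(u-\bar u_n,g)|&\le|a((I-P_n)u,(I-P_n)Tg)|+|b(P_nu-\bar u_n,g)|\\
&\le C(h_n^2+\ell h_n^{1+s}).
\end{align*}
For $n\ge k+k_0$ with $k_0$ large, this is at most $\frac12|b(u,g)|$. The same argument therefore applies to $\bar u_n$.
\end{proof}

\begin{remark}
The proof uses only that the vectors produced on the levels $j\le k$ are even. The theorem therefore still holds if all the work on these levels is free and the exact eigenfunctions $\bar u_0,\dots,\bar u_k$ are supplied.
\end{remark}

\section{Optimal computational work}

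For a given accuracy requirement, define the \emph{worst-case work} as the supremum over $\A\in\Cs$ of the least work of a one-way computation that meets the requirement. The computation may thus be tailored to $\A$. All upper bounds below are attained by Algorithm \ref{alg} with a schedule that does not depend on $\A$.

\begin{theorem}\label{sharp}
There is a constant $C_*$ with the following property. Let $H\le H_0$, $h=h_n$ and $C_*(h^s+h/H)\le\gamma\le1$. Then the worst-case work for $\|\bar u_n-w\|_a\le\gamma h$ satisfies
\[
W\approx\gamma^{-1}h^{-d}+H(\gamma h)^{-(d+1)/(1+s)}.
\]
\end{theorem}
\begin{proof}
Let $C_1\ge1$ be the constant in the first error bound of Theorem \ref{upper}. Take $\bar m=2C_1/\gamma$, and let $k\ge0$ be the least index with $2C_1h_k^{1+s}\le\gamma h$. Then $k\le n$ if $C_*\ge2C_1$, and the error is at most $\gamma h$. If $k\ge1$, then $h_k\approx(\gamma h)^{1/(1+s)}$. If $k=0$, then $Hh_k^{-d-1}\le h^{-d}$. This proves the upper bound.

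For the lower bound, write $h_k=2^{-k}H$ for all integers $k$. Fix $k_1\ge k_0$ with $2^{k_1}\ge4/(c_0c_1)$, and put $k=n-k_1$. Let $\ell$ be the power of two with
\[
\frac{c_1h_k^2}{4\gamma h}<\ell\le\frac{c_1h_k^2}{2\gamma h}.
\]
Then $h_k\le c_0\ell$. Also $\ell\le H$ if $C_*$ is large, and hence $k\ge0$. Since $c_1h_k^2/\ell>\gamma h$, Theorem \ref{lower} gives
\begin{equation}\label{first}
W>c_1\ell h_k^{-d-1}\ge c\gamma^{-1}h^{-d}.
\end{equation}

Next let $k$ be the largest integer with $c_1h_k^{1+s}>\gamma h$, so that $h_k\approx(\gamma h)^{1/(1+s)}$. Since $\gamma\ge C_*h^s$, we have $k\le n-k_0$ for large $C_*$. If $h_k\le c_0H$, Theorem \ref{lower} with $\ell=H$ gives $W>c_1Hh_k^{-d-1}$. Otherwise $Hh_k^{-d-1}\le Ch^{-d}$, and (\ref{first}) already gives $W\ge cHh_k^{-d-1}$.
\end{proof}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{sharp}, the following statements hold.
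\begin{enumerate}
\item For $s=1$, the worst-case work has order $N_n/\gamma$.
\item For fixed $H$ and $\gamma$, it is $\mathcal O(N_n)$ if and only if $s\ge1/d$. For $s<1/d$ it has order $N_n^{(d+1)/(d(1+s))}$.
\item For fixed $\gamma$ and $s<1/d$, it is $\mathcal O(N_n)$ if and only if $H=\mathcal O(h^{(1-ds)/(1+s)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $s=1$, the ratio of the second term in (\ref{main}) to the first is $H(h/\gamma)^{(d-1)/2}\le1$. The other statements follow by comparing the second term with $h^{-d}$.
\end{proof}

The same barrier applies to the total error, even when the finest level may be chosen freely.

\begin{theorem}\label{total}
Let $H\le H_0$. There is $c_2>0$ such that the following statements hold.
\begin{enumerate}
\item For $0<\varepsilon\le c_2H$, the worst-case work for $\|u-w\|_a\le\varepsilon$ has order
\[
\varepsilon^{-d}+H\varepsilon^{-(d+1)/(1+s)}.
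\]
The same is true for the requirement $\|w\|_a^2/\|w\|_b^2-\lambda\le\varepsilon^2$.
\item For $s=1$ and $0<\varepsilon\le c_2H^2$, the worst-case work for $\|u-w\|_b\le\varepsilon$ has order $H\varepsilon^{-(d+1)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first upper bound, use the first part of Theorem \ref{upper} with $\bar m=1$ and the least $k\ge0$ such that $h_k^{1+s}\le h_n$. By (\ref{fe1}) the total error is at most $Ch_n$, and we choose $h_n\approx\varepsilon$.

For the lower bound, apply Theorem \ref{lower} with $\ell=h_k/c_0$ and the largest $k$ such that $c_0c_1h_k>\varepsilon$. For small $c_2$ we have $\ell\le H$, and we obtain $W\ge c\varepsilon^{-d}$. Then take the largest $k$ with $c_1h_k^{1+s}>\varepsilon$. If $h_k\le c_0H$, the choice $\ell=H$ gives the second term. Otherwise the second term is at most $C\varepsilon^{-d}$. The statement on the Rayleigh quotient follows from (\ref{gap}), since every multiple of an output is an output.

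In the second statement, the upper bound is the second part of Theorem \ref{upper} with $h_n^2\approx\varepsilon$. The lower bound is Theorem \ref{lower} with $\ell=H$ and the largest $k$ such that $c_1h_k^2>\varepsilon$. Here $h_k\le c_0H$ for small $c_2$.
\end{proof}

In particular, for Lipschitz coefficients and fixed $H$, the smallest worst-case $L^2$ error obtainable with work of order $h^{-d}$ has order $h^{4/3}$ in two dimensions and $h^{3/2}$ in three.

\begin{remark}
These barriers come from never returning to an intermediate level. Replace the conjugate gradient steps in Algorithm \ref{alg} by a solver that reduces the energy error by a small factor $q$. The argument leading to (\ref{wt}) then gives
\[
e_j\le C(q+H^s)e_{j-1}+C(qh_j+h_j^{1+s}),
\]
so $e_n\le C(qh_n+h_n^{1+s})$. A V-cycle for the Laplacian is a uniform preconditioner on $\Cs$. Full multigrid in the manner of \cite{Xie} therefore reaches the error $\gamma h$ of Theorem \ref{sharp} with work $\mathcal O(N_n\log(2/\gamma))$, for every $s>0$.
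\end{remark}

\section{Concluding remarks}

For the first eigenpair of the model problem, the algorithm of Han and Xie with a suitable schedule is worst-case optimal among one-way computations. With a fixed coarse space, its linear complexity extends from Lipschitz coefficients to the H\"older exponent $1/d$ and no further. The coarse space reduces the excess work in proportion to $H$.

The lower bounds concern the worst case over $\Cs$. They do not conflict with the good performance of extrapolation for a fixed smooth coefficient \cite{CHXL,PHH}. We have not shown that a single coefficient attains the exponent in Corollary \ref{cor} for infinitely many $n$. It also remains open whether the symmetry requirements in Definitions \ref{sweep} and \ref{oneway} can be replaced by a restriction on how the scalars are computed.

\end{document}
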